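\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Rni}{\mc R^{\mathrm{ni}}}
\newcommand{\Rint}{\mc R^{\mathrm{int}}}

\begin{document}
\title{Adaptive estimation of linear functionals over nested convex classes under local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
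\maketitle

\begin{abstract}
A linear functional of a density is to be estimated from $n$ observations, each privatised at level $\alpha\le1$. The density belongs to an unknown member of a nested family of convex classes. For every such problem, and all target rates bounded away from zero and infinity, we determine the adaptive minimax quadratic risk of non-interactive mechanisms up to universal constants. It is given by a joint modulus of continuity, which involves many pairs of densities at once. For interactive mechanisms, a modulus involving a single pair determines the risk up to a factor that is doubly logarithmic in the spread of the target rates, and this factor cannot be removed. It follows that, for a bounded functional, adaptation reduces the effective sample size $N=n\alpha^2$ by a factor of at most $\log^2N$ without interaction and $\log N$ with interaction, up to a remainder of order $N^{-2}$ in the risk. Both prices occur in pointwise circular deconvolution over H\"older classes. There, exponential noise and uniform noise of badly approximable width have between-class moduli of the same order, yet their non-interactive prices are $\log N$ and $\log^2N$.
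\end{abstract}

\section{Introduction}

Let $\theta(f)$ be a linear functional of an unknown density $f$, and suppose that each of the raw observations
\begin{equation*}
X_l\overset{\text{iid}}{\sim}f,\qquad l\in\{1,\dots,n\},
\end{equation*}
can only be seen through an $\alpha$-differentially private channel. We assume throughout that $\alpha\in(0,1]$ and write $N:=n\alpha^2$. If the regularity of $f$ is unknown, the channel has to serve all regularities at once. For $\theta(f)=f(t)$, Schluttenhofer and Johannes \cite{SJ} achieve this by dividing $\alpha$ among a collection $\mc H$ of bandwidths, which puts a factor $|\mc H|^2$ into their oracle inequality. This cost has no counterpart without privacy. We ask how much of it is necessary, for an arbitrary linear functional and an arbitrary nested family of convex classes.

In Section \ref{sec:review} we group the classes into $J$ levels according to their target rates. We then define the adaptive minimax risks $\Rni$ and $\Rint$ of non-interactive and interactive mechanisms, a two-point modulus $\omega$, and a joint modulus $\Omega$. Our main results, proved in Sections \ref{sec:ni} and \ref{sec:int}, are
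\begin{equation}\label{main}
\Rni\asymp\Omega^2(N^{-1/2})\qquad\text{and}\qquad
\omega^2(N^{-1/2})\lesssim\Rint\lesssim\log(eJ)\,\omega^2(N^{-1/2}).
\end{equation}
They hold for every $n$, with universal constants, and need no symmetry or compactness of the classes. The first describes completely, up to constants, which rates are simultaneously attainable without interaction. The second leaves a factor $\log(eJ)$, which is of order $\log\log N$ for polynomial rates. We do not have an exact formula for $\Rint$, but we show that this factor is attained by some problems. The interactive upper bound also has a weighted form that carries no such factor.

For bounded functionals we deduce that adaptation never costs more than a factor $\log^2N$ in the sample size without interaction, or $\log N$ with it, apart from a remainder of order $N^{-2}$. Section \ref{sec:deconv} finds the exact price in three circular deconvolution models. With interaction it is $\log N$ in all three. Without interaction they exhibit the prices $\log N$, $\log^2N$ and $(\log N)^{1+1/\sigma}$, $\sigma\in[1,2]$. The first two models have between-class moduli of the same order, so these moduli, which govern adaptation in the classical theory, do not determine it under non-interactive privacy. Three auxiliary lemmas are proved in the appendix.

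\section{Review on adaptive functional estimation and local differential privacy}\label{sec:review}

\paragraph{Linear functionals.}
All sample spaces are standard Borel, and densities on $\mc X$ refer to a fixed probability measure $\nu$. We write $\la g,f\ra:=\int gf\,d\nu$ and let $\mc G$ be the set of measurable functions $g:\mc X\to[-1,1]$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

\begin{definition}[Scale]
A \textbf{scale} consists of non-empty convex sets of densities $\mc E_1\subseteq\dots\subseteq\mc E_J$ and a map $\theta:\mc E_J\to\IR$ that is linear, in the sense that it preserves convex combinations. The index $j$ is called the \textbf{level}.
\end{definition}

\paragraph{Local differential privacy.}
A channel $Q$ is $\alpha$-differentially private if $Q(B\mid x)\le e^\alpha Q(B\mid x')$ for all $B,x,x'$. In a \textbf{non-interactive} mechanism the data holders independently release $Z_l\sim Q_l(\cdot\mid X_l)$ through such channels, which may depend on a public seed that is independent of the data. In an \textbf{interactive} mechanism each channel may also depend on the earlier messages. A data holder may even speak repeatedly, provided that the product of the likelihood ratios of their messages, between any two values of their observation, is at most $e^\alpha$. The interactive mechanism that we construct lets everybody speak at most once.

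The lower bounds use the following standard factorisation (cf.\ \cite{DR}). Fix $x_0\in\mc X$. Given the data $x_1,\dots,x_n$, the transcript $Z$ has density $\prod_lq_l(z\mid x_l)$ with respect to its law given $x_0,\dots,x_0$. The factors $q_l$ are jointly measurable with values in $[e^{-\alpha},e^\alpha]$, so that
\begin{equation}\label{factor}
q_l(z\mid\cdot)=\cosh\alpha+g_{l,z}\sinh\alpha\qquad\text{with }g_{l,z}\in\mc G.
\end{equation}

\begin{example}[Randomised response]\label{ex:rr}
The \textbf{response to the query} $g\in\mc G$ is the variable $Y$ that takes the values $\pm3/\alpha$ with probabilities $\frac12(1\pm\alpha g(X)/3)$. It satisfies $\IE(Y\mid X)=g(X)$. It is $\alpha$-differentially private because $(3+\alpha)/(3-\alpha)\le1+\alpha$.
\end{example}

\paragraph{Private minimax theory.}
The target accuracy at level $j$ is $2^j$. Accordingly, the adaptive minimax risk of a scale is
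\begin{equation*}
\mc R:=\inf_{Q}\ \inf_{T}\ \max_{1\le j\le J}\ \sup_{f\in\mc E_j}\ 4^{-j}\,\IE_f|T-\theta(f)|^2 ,
\end{equation*}
where $T$ ranges over all estimators based on the transcript. We write $\Rni$ if $Q$ ranges over the non-interactive mechanisms and $\Rint$ if it ranges over the interactive ones. Clearly $\Rint\le\Rni$.

Dyadic targets are no restriction. Let $(\mc F_\beta)_\beta$ be any family of non-empty convex classes that is totally ordered by inclusion, and let $\theta$ be linear on their union. Let $\psi_\beta$ be bounded target rates with $\psi_*:=\inf_\beta\psi_\beta>0$. The \textbf{associated scale} is
\begin{equation}\label{assoc}
\mc E_j:=\bigcup\{\mc F_\beta:\psi_\beta<2^j\psi_*\},\qquad 1\le j\le J:=1+\lfloor\log_2(\sup\nolimits_\beta\psi_\beta/\psi_*)\rfloor .
\end{equation}
Any two members of $\mc E_j$ lie in a common class $\mc F_\beta$ with $\psi_\beta<2^j\psi_*$, so $\mc E_j$ is convex. Since each $\psi_\beta$ belongs to some interval $[2^{j-1}\psi_*,2^j\psi_*)$, we have for both types of mechanism
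\begin{equation}\label{reduction}
\frac{\mc R}{\psi_*^2}\ \le\ \inf_Q\inf_T\sup_\beta\sup_{f\in\mc F_\beta}\frac{\IE_f|T-\theta(f)|^2}{\psi_\beta^2}\ \le\ \frac{4\mc R}{\psi_*^2}.
\end{equation}

\paragraph{Related literature.}
Without privacy, the minimax risk of a linear functional over a convex class is given by a Hellinger modulus \cite{DL}. Adaptation typically costs a logarithm \cite{Lep,BL}, and Cai and Low \cite{CL} describe this cost in the Gaussian model by a between-class modulus. Under local privacy, Rohde and Steinberger \cite{RS} show that the minimax risk of a bounded linear functional over one convex class $\mc F_\beta$ is of order $\omega_\beta^2(N^{-1/2})$, where
\begin{equation*}
\omega_\beta(\eps):=\sup\{|\theta(\tilde f)-\theta(f)|:\ f,\tilde f\in\mc F_\beta,\ \|\tilde f-f\|_1\le\eps\}.
\end{equation*}
Interaction does not improve this rate, unlike for the quadratic functional \cite{BRS}. Their result, which they present as a first step towards a theory of private adaptation, is the case $J=1$ of \eqref{main}. Chen and Rakhlin \cite{CR} bound the risk in very general interactive problems, but only up to logarithmic factors, which are the quantities at stake here.

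\paragraph{Adaptivity under privacy constraints.}
A \textbf{pair} consists of levels $i\le j$ and densities $f\in\mc E_i$, $\tilde f\in\mc E_j$. Its \textbf{span}, \textbf{gap} and \textbf{direction} are
\begin{equation*}
d:=j-i+1,\qquad \gamma:=2^{-j}|\theta(\tilde f)-\theta(f)|,\qquad\delta:=(\tilde f-f)/\sqrt d .
\end{equation*}
An adaptive procedure must tell apart the two densities of any pair with a large gap. Under $f$ it must do so with an error probability exponentially small in $d$, which explains the normalisation of $\delta$. A non-interactive mechanism must moreover do so for all pairs with the same queries.

\begin{definition}[Moduli of continuity]
For a weight $w:\{1,\dots,J\}\to(0,\infty)$, the \textbf{two-point modulus} $\omega(\eps;w)$ is the supremum of the gaps of all pairs with $\|\tilde f-f\|_1^2\le\eps^2w(d)$. For $w(d)=d$ we write $\omega(\eps)$. A finite list of pairs, repetitions allowed, with directions $\delta_1,\dots,\delta_M$ is \textbf{$\eps$-admissible} if
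\begin{equation}\label{adm}
\frac1M\sum_{m=1}^M\la g,\delta_m\ra^2\le\eps^2\qquad\text{for all }g\in\mc G .
\end{equation}
The \textbf{joint modulus} $\Omega(\eps)$ is the supremum, over all $\eps$-admissible lists, of the smallest gap in the list.
\end{definition}

Lists of length one show that $\omega(\eps)\le\Omega(\eps)$. By convexity a pair can be \emph{shrunk}: replacing $\tilde f$ by $f+s(\tilde f-f)$ with $s\in[0,1]$ multiplies its gap and its direction by $s$. Hence
\begin{equation}\label{scaling}
\Omega(\eps)\le\Omega(t\eps)\le t\,\Omega(\eps)\qquad\text{for }t\ge1,
\end{equation}
and the same holds for $\omega(\cdot\,;w)$.

\begin{remark}[When the budget has to be divided]\label{rem:geom}
If the $\delta_m$ have disjoint supports, then \eqref{adm} says that $\frac1M\sum_m\|\delta_m\|_1^2\le\eps^2$, and the list yields no more than one of its members. If they are orthogonal in $L^2(\nu)$, then Bessel's inequality gives \eqref{adm} as soon as $\max_m\|\delta_m\|_2^2\le M\eps^2$. Orthogonal directions whose $L^1$- and $L^2$-norms are comparable therefore divide the sample size by $M$.
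\end{remark}

\paragraph{Related literature.}
Adaptive private density estimators were constructed in \cite{BDKS,Kroll,SJ}. The privacy term in the oracle inequality of \cite{SJ} is of order $|\mc H|^2\log n/(Nh^2)$, which for a dyadic grid amounts to a price of $\log^3n$. (The rate displayed after that inequality does not account for the factor $|\mc H|^2$.) Cai, Chakraborty and Vuursteen \cite{CCV} show that for a density at a fixed point over Besov classes the exact price is a single logarithm, with or without sequential interaction. We are not aware of earlier characterisations for general functionals and classes.

Several of our tools come from earlier work. The quadratic form in \eqref{adm} appears in the information bounds of \cite{DJW}. Edmonds, Nikolov and Ullman \cite{ENU} apply it to lists of pairs and combine it with duality to treat finite workloads of linear queries. The duality in Lemma \ref{lem:design} is the one behind Pietsch's domination theorem. The min--max combination of pairwise affine estimators in \eqref{est:ni} is a penalised version of a construction of Juditsky and Nemirovski \cite{JN}, applied to the classical median of means. The random-walk tests in Section \ref{sec:int} are in the spirit of noisy search \cite{FRPU}.

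\section{Non-interactive privatised estimation}\label{sec:ni}

\subsection{Upper bound}

\begin{theorem}[Risk bound]\label{thm:ni:ub}
For every scale, $n\ge1$ and $\alpha\in(0,1]$ we have $\Rni\lesssim\Omega^2(N^{-1/2})$. The mechanism can be chosen with identical channels and without a public seed.
\end{theorem}

\begin{proof}
Let $\eps^2:=1728/N$. We may assume that $\Omega(\eps)$ is finite, and we fix $A>\Omega(\eps)$. Take $\mu$ and $(g_v)$ from Lemma \ref{lem:design} below. Data holder $l$ draws $V_l\sim\mu$ and releases it together with the response $Y_l$ to the query $g_{V_l}$. As $V_l$ is independent of $X_l$, this channel is $\alpha$-differentially private.

For levels $i,j$ in either order write $d=|i-j|+1$ and $r=A2^{i\vee j}$. Apply Lemma \ref{lem:surrogate} with $\rho_d=\eps\sqrt d$ and $\Phi f=(v\mapsto\la g_v,f\ra)\in L^2(\mu)$. We obtain functionals
\begin{equation*}
\tau_{ij}(f)=c_{ij}+\int\phi_{ij}(v)\la g_v,f\ra\,\mu(dv),\qquad\|\phi_{ij}\|_{L^2(\mu)}\le\frac{r}{\eps\sqrt d},
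\end{equation*}
with $\tau_{ij}\le\theta+r$ on $\mc E_i$ and $\tau_{ij}\ge\theta-r$ on $\mc E_j$.

If $\eps^2d\ge4$, then $\tau_{ij}$ is a known constant and we put $\hat\tau_{ij}:=c_{ij}$. Otherwise $n\ge N>432d$, so we can form $2d+1$ disjoint blocks of at least $n/(6d)$ data holders. The variables $c_{ij}+\phi_{ij}(V_l)Y_l$ have mean $\tau_{ij}(f)$ and variance at most $9r^2/(\alpha^2\eps^2d)$. Each block mean thus has variance at most $r^2/32$. Let $\hat\tau_{ij}$ be the median of the block means. It deviates by more than $xr$ only if $d+1$ block means do. By Chebyshev's inequality, for $x\ge1$,
\begin{equation*}
\IP_f\big(|\hat\tau_{ij}-\tau_{ij}(f)|>xr\big)\le2^{2d+1}(32x^2)^{-(d+1)}\le8^{-d}x^{-4}.
\end{equation*}
Consequently $\zeta_{ij}:=(|\hat\tau_{ij}-\tau_{ij}(f)|-r)_+$ satisfies $\IE_f\zeta_{ij}^2\le r^28^{-d}$ in both cases. Define
\begin{equation}\label{est:ni}
\hat\theta:=\min_{1\le i\le J}\ \max_{1\le j\le J}\ \big\{\hat\tau_{ij}+2A(2^i-2^j)\big\}.
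\end{equation}
Let $f\in\mc E_k$. Choosing $i=k$ in the minimum, respectively $j=k$ in the maximum, gives
\begin{align*}
\hat\theta-\theta(f)&\le\max_j\{2A(2^{k\vee j}-2^j+2^k)+\zeta_{kj}\}\le4A2^k+\max_j\zeta_{kj},\\
\theta(f)-\hat\theta&\le\max_i\{2A(2^{i\vee k}-2^i+2^k)+\zeta_{ik}\}\le4A2^k+\max_i\zeta_{ik}.
\end{align*}
Moreover,
\begin{equation*}
\sum_j\IE_f(\zeta_{kj}^2+\zeta_{jk}^2)\le2A^2\sum_j4^{k\vee j}8^{-|j-k|-1}\le A^24^k .
\end{equation*}
Hence $\IE_f|\hat\theta-\theta(f)|^2\le25A^24^k$. Let $A$ decrease to $\Omega(\eps)$ and apply \eqref{scaling}.
\end{proof}

\begin{lemma}[One query distribution for all pairs]\label{lem:design}
Let $A>\Omega(\eps)$. There are a standard Borel probability space $(\mc V,\mu)$ and functions $g_v\in\mc G$, jointly measurable in $(v,x)$, such that the direction of every pair with gap at least $A$ satisfies $\int\la g_v,\delta\ra^2\mu(dv)\ge\eps^2$.
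\end{lemma}

\begin{proof}
Let $\mc V$ be the unit ball of $L^\infty(\nu)$ with the weak$^*$ topology. It is compact and metrisable because $L^1(\nu)$ is separable. The probability measures on $\mc V$ thus form a weakly compact set. On this set $\mu\mapsto I(\mu,\delta):=\int\la v,\delta\ra^2\mu(dv)$ is affine and continuous for each $\delta\in L^1(\nu)$.

Take finitely many pairs with gaps at least $A$ and directions $\delta_1,\dots,\delta_M$. No list formed from them is $\eps$-admissible. Using repetitions for rational weights, and then continuity, we get
\begin{equation}\label{dual}
\max_{v\in\mc V}\sum_m\pi_m\la v,\delta_m\ra^2\ge\eps^2\qquad\text{for every probability vector }\pi .
\end{equation}
The vectors $(I(\mu,\delta_m))_{m\le M}$ form a compact convex subset of $\IR^M$. Suppose that it misses $[\eps^2,\infty)^M$. Then strict separation yields a probability vector $\pi$ with $\max_\mu\sum_m\pi_mI(\mu,\delta_m)<\eps^2$, contradicting \eqref{dual}. So the closed sets $\{\mu:I(\mu,\delta)\ge\eps^2\}$, indexed by the pairs with gap at least $A$, have the finite intersection property. By compactness some $\mu$ lies in all of them.

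It remains to choose measurable versions. Let $\mc B_m$ be increasing finite $\sigma$-fields that generate the $\sigma$-field of $\mc X$. Put $g_v(x):=\limsup_m\IE_\nu(v\mid\mc B_m)(x)$, where the conditional expectations are set to zero on null atoms. This function is jointly measurable, and $g_v=v$ almost everywhere by martingale convergence.
\end{proof}

\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:ni:lb}
For every scale, $n\ge1$ and $\alpha\in(0,1]$ we have $\Rni\ge\Omega^2(N^{-1/2})/440$.
\end{theorem}

\begin{proof}
Let $\eps^2:=1/(22N)$. Fix a mechanism, an estimator $T$, and an $\eps$-admissible list of pairs $(f_m,\tilde f_m)$ with levels $i_m\le j_m$. Condition on the public seed, and let $G$ be the random query of Lemma \ref{lem:div}(c). By \eqref{adm}, the numbers $11N\,\IE\la G,\delta_m\ra^2$ have average at most $1/2$. At least half of them are therefore at most $1$. For these $m$ the likelihood ratio has second moment at most $e^{d_m}$, and Lemma \ref{lem:twopoint} applies. Writing $R(f)$ for the conditional mean squared error of $T$, we obtain
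\begin{equation*}
\frac12\min_m\gamma_m^2\le\frac5M\sum_{m=1}^M\big\{4^{-i_m}R(f_m)+4^{-j_m}R(\tilde f_m)\big\}.
\end{equation*}
Integrating over the seed gives $\Omega^2(\eps)\le20\Rni$, and \eqref{scaling} completes the proof.
\end{proof}

\subsection{Adaptation without interaction}

\begin{corollary}\label{cor:ni}
Let $(\mc F_\beta)$ be non-empty convex classes, totally ordered by inclusion, and let $\theta$ be linear on their union with values in $[0,1]$. If $N\ge3$, there are a non-interactive mechanism and an estimator such that, for all $\beta$,
\begin{equation*}
\sup_{f\in\mc F_\beta}\IE_f|\hat\theta-\theta(f)|^2\lesssim\omega_\beta^2\Big(\sqrt{N^{-1}\log^2N}\Big)+N^{-2}.
\end{equation*}
\end{corollary}

\begin{proof}
Put $\eta:=N^{-1/2}\log N$ and $\psi_\beta:=\omega_\beta(\eta)+1/N$. The associated scale has $J\le4\log N$ levels. In any $(\eta/J)$-admissible list, a fraction of at least $1/J$ of the pairs share the same upper level $j$. Over these pairs, the average of $\la g,\tilde f_m-f_m\ra^2$ is at most $\eta^2$ for every $g\in\mc G$, because all spans are at most $J$.

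Swap $f_m$ and $\tilde f_m$ where necessary so that $\theta(\tilde f_m)\ge\theta(f_m)$, and average the densities over these pairs. This produces $f,\tilde f\in\mc E_j$ with $\theta(\tilde f)-\theta(f)\ge2^j\min_m\gamma_m$. By Jensen's inequality, $\|\tilde f-f\|_1\le\eta$. Both densities lie in a class with $\omega_\beta(\eta)<2^j\psi_*$, so $\min_m\gamma_m\le\psi_*$. Thus $\Omega(\eta/J)\le\psi_*$ and $\Omega(N^{-1/2})\le4\psi_*$. The claim follows from Theorem \ref{thm:ni:ub} and \eqref{reduction}.
\end{proof}

At the other extreme, adaptation can be free, as it is for monotone functions without privacy \cite{KL}.

\begin{example}[Monotone densities]
For $0<\beta_0\le\beta\le1$ let $\mc F_\beta$ consist of the non-increasing densities on $[0,1]$ with $|f(x)-f(y)|\le|x-y|^\beta$. Let $\theta(f)=f(1/2)$ and $\psi_\beta=N^{-\beta/(2\beta+2)}$, where $N\ge1$. The intervals $1/2\pm(h,2h)$ with dyadic $h\le1/4$ are disjoint. Insert in \eqref{adm} the sum of their indicators with independent random signs. It follows that every $N^{-1/2}$-admissible list contains a pair for which $\tilde f-f$ has an integral of modulus at most $\sqrt{d/N}$ over each of these intervals.

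In this pair, $f\in\mc F_\beta$ for some $\beta$ with $\psi_\beta<2^i\psi_*$. Put $y:=\theta(\tilde f)-\theta(f)$. As $\tilde f$ is monotone, $\tilde f-f\ge y-(2h)^\beta$ on the left interval and $\tilde f-f\le y+(2h)^\beta$ on the right one. Hence $|y|\le\min_h\{(2h)^\beta+h^{-1}\sqrt{d/N}\}\lesssim\sqrt d\,\psi_\beta$, and the gap is $\lesssim\sqrt d\,2^{-d}\psi_*\le\psi_*$. By Theorem \ref{thm:ni:ub} a single non-interactive procedure attains all the rates $\psi_\beta$, without any logarithm.
\end{example}

\section{Interactive privatised estimation}\label{sec:int}

\subsection{Upper bound}

The two logarithms in Corollary \ref{cor:ni} have different origins. There are $J$ levels to watch, and each has to be watched with error probability $e^{-cJ}$. An interactive mechanism can look at each level briefly and insist only where the answers look suspicious.

\begin{theorem}[Risk bound]\label{thm:int:ub}
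Let $w$ be a non-decreasing weight with $\sum_{d=1}^J1/w(d)\le1$. For every scale with $J$ levels, $n\ge1$ and $\alpha\in(0,1]$ we have $\Rint\lesssim\omega^2(N^{-1/2};w)$.
\end{theorem}

We first describe the procedure. Let $\eps^2:=46000/N$, assume that $\omega(\eps;w)$ is finite, and fix $A>\omega(\eps;w)$. After dividing $\theta$ by $A$ we may suppose that $A=1$. Apply Lemma \ref{lem:surrogate} with $\rho_d=\eps\sqrt{w(d)}$ and $\Phi$ the identity of $L^1(\nu)$. It provides $g_{ij}\in\mc G$ and $\tau_{ij}(f)=c_{ij}+2^{i\vee j}\rho_d^{-1}\la g_{ij},f\ra$, where $d=|i-j|+1$, such that
\begin{equation}\label{tau}
\tau_{ij}\le\theta+2^{i\vee j}\ \text{ on }\mc E_i,\qquad\tau_{ij}\ge\theta-2^{i\vee j}\ \text{ on }\mc E_j .
\end{equation}

\paragraph{Readings.}
To take a \emph{reading} of $\tau_{ij}$, we ask $\lceil126/(\alpha\rho_d)^2\rceil$ new data holders the query $g_{ij}$ and substitute their mean response for $\la g_{ij},f\ra$. If $\rho_d\ge2$, then $\tau_{ij}$ is a known constant and nobody is asked. A reading therefore uses at most $252/(\alpha\rho_d)^2$ data holders. By Hoeffding's inequality the average $\bar\tau_{ij}$ of $u$ readings satisfies, conditionally on the past,
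\begin{equation}\label{hoeff}
\IP_f\big(|\bar\tau_{ij}-\tau_{ij}(f)|\ge x2^{i\vee j}\big)\le2e^{-7ux^2},\qquad x>0.
\end{equation}

\paragraph{Checks.}
A \emph{check of level $j$ against $i<j$} takes one reading of each of $\tau_{ij}$, $\tau_{ji}$, $\tau_{i,j-1}$ and $\tau_{j-1,i}$. It \emph{passes} if the four readings have diameter at most $4\cdot2^j$, and it \emph{fails} otherwise. We denote by $D_{ij}$ the diameter of the four true values at $f$.

\paragraph{Stages.}
We maintain a window of levels $[a,b]$, initially $[1,J]$. While its width $W:=b-a+1$ is at least $2$, we put $u:=\lfloor(W+1)/3\rfloor$ and $i:=a+u-1$ and run the following stage.
\begin{enumerate}
\item \emph{Examine} the levels $j=b,b-1,\dots,b-u+1$ in this order. An examination repeats checks of $j$ against $i$ until its passes outnumber its failures by $q$, where $q=u$ for $j=b$ and $q=1$ otherwise. The level is then \emph{cleared}. At most $4u$ checks are allowed in the whole stage.
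\item If all $u$ levels are cleared, the next window is $[a,b-u]$. Otherwise there is an \emph{alarm}, and the next window is $[i+1,j]$, where $j$ is the highest level of the window that was not cleared.
\item Let $b^+$ be the upper end of the next window. Average $u$ new readings of each of $\tau_{b^+i}$ and $\tau_{ib^+}$. Record the closed interval $I$ whose endpoints, in either order, are $\bar\tau_{b^+i}-2\cdot2^{b^+}$ and $\bar\tau_{ib^+}+2\cdot2^{b^+}$.
\end{enumerate}
We index these quantities by the stage $s=1,\dots,S$. Since $3u-1\le W\le3u+1$, we have $b-u\ge i$, all windows are non-empty, and
\begin{equation}\label{widths}
2u_s\le W_s\le4u_s,\qquad W_{s+1}\le W_s-u_s\le\tfrac34W_s,\qquad\sum_s2^{-u_s}\le3 .
\end{equation}
The last bound holds because each value of $u$ arises from only three widths.

\paragraph{Estimator.}
The final window consists of a single level $\hat k$. Let $T_0$ be one reading of $\tau_{\hat k\hat k}$. With $\Pi_I$ denoting the projection onto an interval $I$, we set
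\begin{equation*}
\hat\theta:=\Pi_{I_1}\circ\dots\circ\Pi_{I_S}(T_0).
\end{equation*}

Two further quantities enter the analysis. Let $\zeta_s$ be the positive part of the amount by which the larger absolute error of the two averages in step 3 exceeds $2^{b_{s+1}}$. A cleared level leaves the window, so each level $j$ is cleared at most once. We put $D_j:=D_{i_sj}$ if this happens in stage $s$, and $D_j:=0$ if it never happens.

\begin{proof}[Proof of Theorem \ref{thm:int:ub}]
By Lemma \ref{lem:size} the procedure needs at most $n$ data holders. Each of them gives one randomised response, so it is $\alpha$-differentially private. Let $f\in\mc E_k$. On $\{\hat k\ge k\}$, \eqref{tau} and \eqref{hoeff} bound the conditional mean squared error of $T_0$ by $4\cdot4^{\hat k}$. We take $L^2$-norms in Lemma \ref{lem:key} and insert Lemmas \ref{lem:k} and \ref{lem:D}:
\begin{equation*}
\big(\IE_f|\hat\theta-\theta(f)|^2\big)^{1/2}\le\big(3+2\sqrt{180}+\sqrt{63}+\sqrt{84}\big)2^k\le48\cdot2^k .
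\end{equation*}
Undoing the normalisation gives $\Rint\le48^2A^2$. Let $A$ decrease to $\omega(\eps;w)$ and apply \eqref{scaling}.
\end{proof}

\begin{lemma}[Sample size]\label{lem:size}
The procedure never uses more than $n$ data holders.
\end{lemma}

\begin{proof}
A stage takes at most $18u$ readings, and each has $d\ge b-u-i+1=W-2u+1\ge u$. As $w$ is non-decreasing, $u/w(u)\le2\sum_{u/2<d\le u}1/w(d)$. If a given $d$ occurs in this sum in stage $s$, then $2d\le W_s<8d$. By \eqref{widths} this happens in at most five stages. Hence $\sum_su_s/w(u_s)\le10$. Including the reading $T_0$, at most $252(18\cdot10+1)/(\alpha\eps)^2\le n$ data holders are asked.
\end{proof}

\begin{lemma}[Key argument]\label{lem:key}
For $f\in\mc E_k$ we have
\begin{equation*}
|\hat\theta-\theta(f)|\le3\cdot2^k+\sum_{j\le k}D_j+\Big(\sum_s\zeta_s^2\Big)^{1/2}+|T_0-\theta(f)|\,\mathbf 1_{\{\hat k\ge k\}} .
\end{equation*}
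\end{lemma}

\begin{proof}
We omit the argument $f$. Consider a stage with $b_{s+1}\ge k$. Then $f\in\mc E_{b_{s+1}}$, and by \eqref{tau} one endpoint of $I_s$ is at most $\theta+\zeta_s$ while the other is at least $\theta-\zeta_s$. So $I_s$ has distance at most $\zeta_s$ from $\theta$, and
\begin{equation}\label{proj}
|\Pi_{I_s}(y)-\theta|\le|y-\theta|\vee\zeta_s\qquad\text{for all }y\in\IR .
\end{equation}
If $\hat k\ge k$, this applies to every stage and proves the claim.

If $\hat k<k$, let $s$ be the stage with $b^+:=b_{s+1}<k\le b_s$, and put $i=i_s$. The levels $b^++1,\dots,k$ were cleared in this stage. By the triangle inequality, each of $\tau_{ib^+}$ and $\tau_{b^+i}$ is within $\sum_{j\le k}D_j$ of both $\tau_{ik}$ and $\tau_{ki}$. By \eqref{tau}, $\tau_{ik}\ge\theta-2^k$ and $\tau_{ki}\le\theta+2^k$. Therefore $\tau_{ib^+}$ and $\tau_{b^+i}$ are within $2^k+\sum_{j\le k}D_j$ of $\theta$. The endpoints of $I_s$ differ from them by at most $3\cdot2^{b^+}+\zeta_s$. So every point of $I_s$ is within $3\cdot2^k+\sum_{j\le k}D_j+\zeta_s$ of $\theta$. The remaining projections belong to earlier stages and obey \eqref{proj}.
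\end{proof}

\begin{lemma}[Concentration of $\hat k$ and $\zeta_s$]\label{lem:k}
For $f\in\mc E_k$ we have $\IE_f4^{\hat k}\le21\cdot4^k$ and $\IE_f\sum_s\zeta_s^2\le63\cdot4^k$.
\end{lemma}

\begin{proof}
The quantity $a_s\vee k$ can increase only through an alarm in a stage with $i_s\ge k$, and then by at most $u_s$. In such a stage $f\in\mc E_{i_s}$. By \eqref{tau}, the four true values in a check of level $j$ are then within $2^j$ of $\theta(f)$. By \eqref{hoeff}, each check fails with conditional probability at most $8e^{-7}\le2^{-7}$.

The thresholds $q$ of a stage add up to $2u-1$. An alarm thus means that after $4u$ checks the number of passes minus the number of failures is below $2u-1$. At least $u$ checks have then failed, which has conditional probability at most $2^{4u}2^{-7u}=8^{-u}$. It follows that
\begin{equation*}
4^{a_s\vee k}\prod_{t<s}(1+2^{-u_t})^{-1},
\end{equation*}
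stopped at $s=S+1\le J$, is a supermartingale starting from $4^k$. By \eqref{widths}, $\prod_t(1+2^{-u_t})\le e^3\le21$. Since $a_{S+1}=\hat k$, the first bound follows.

Given everything that precedes step 3 of stage $s$, \eqref{hoeff} bounds the mean of $\zeta_s^2$ by
\begin{equation*}
4^{b_{s+1}}\int_1^\infty8xe^{-7u_sx^2}dx\le4^{a_s+3u_s}e^{-7u_s}\le4^{a_s}2^{-u_s}.
\end{equation*}
As $a_s\le\hat k$, summation and \eqref{widths} give $\IE_f\sum_s\zeta_s^2\le3\IE_f4^{\hat k}$.
\end{proof}

\begin{lemma}[Concentration of $D_j$]\label{lem:D}
For every density $f$ and level $j$ we have $\IE_fD_j^2\le180\cdot4^j$.
\end{lemma}

\begin{proof}
Condition on the past at the start of an examination of $j$ against $i$ with threshold $q$. Suppose that $D_{ij}=(4+2x)2^j$ with $x\ge1$. A check can pass only if some reading errs by at least $x2^j$. The checks are therefore independent trials with success probability $p\le8e^{-7x^2}\le1/(4x^2)$. By the gambler's ruin formula, the level is cleared in this examination with probability at most $(p/(1-p))^q\le x^{-2}2^{-q}$. Since $D_{ij}^2\le36x^24^j$, the examination contributes at most $36\cdot4^j2^{-q}$ to the mean of $D_j^2\mathbf 1_{\{D_j\ge6\cdot2^j\}}$.

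An examination that does not clear $j$ makes $j$ the upper end of the window. Hence every examination of $j$ but the first has $q=u_s$. By \eqref{widths}, the sum of $2^{-q}$ over all examinations of $j$ is at most $4$. Thus $\IE_fD_j^2\le36\cdot4^j(1+4)$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:int:lb}
For every scale, $n\ge1$ and $\alpha\in(0,1]$ we have $\Rint\ge\omega^2(N^{-1/2})/110$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:div}(a), every pair with $\|\delta\|_1^2\le1/(11N)$ satisfies the hypothesis of Lemma \ref{lem:twopoint}. Hence $\omega^2((11N)^{-1/2})\le10\Rint$, and we conclude with \eqref{scaling}.
\end{proof}

The next result shows that the summability condition in Theorem \ref{thm:int:ub} cannot be weakened for weights of moderate growth.

\begin{proposition}[Necessity of summability]\label{prop:sharp}
Let $w$ be a non-decreasing weight with $w(d+1)\le2w(d)$, and put $\Sigma:=\sum_{d=1}^J1/w(d)$. There is a scale with $J$ levels such that $\omega(\eps;w)\le4\eps$ for all $\eps>0$, while $\Rint\ge\Sigma/(176N)$ whenever $N\ge\Sigma\,w(J)$.
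\end{proposition}

\begin{proof}
Let $e_1,\dots,e_J$ be the Rademacher functions on $[0,1]$, and define
\begin{equation*}
\mc E_j:=\Big\{1+\sum_{m\le j}t_me_m:\sum_m|t_m|\le1\Big\},\qquad\theta(f):=\sum_{m\le J}\frac{2^m}{\sqrt{w(m)}}\la e_m,f\ra .
\end{equation*}
Consecutive coefficients of $\theta$ have ratio at least $\sqrt2$. Every pair thus has $\gamma\le4\|\tilde f-f\|_1/\sqrt{w(j)}$. This proves the first claim, since $w(d)\le w(j)$.

Put $\eta^2:=\Sigma/(22N)$, $f_0:=1$ and $f_j:=1+\eta\sqrt{w(j)}\,e_j\in\mc E_j$. By Lemma \ref{lem:div}(b) and Bessel's inequality,
\begin{equation*}
\sum_{j=1}^J\frac{\mathrm{KL}(\IP_{f_0},\IP_{f_j})}{w(j)}\le11\alpha^2\eta^2\sum_{l=1}^n\IE_{f_0}\sum_j\la g_{l,Z},e_j\ra^2\le\frac\Sigma2 .
\end{equation*}
So for some $j$ the divergence is at most $1/2$, and by Pinsker's inequality the total variation distance is at most $1/2$. Both $f_0$ and $f_j$ belong to $\mc E_j$, and their values of $\theta$ differ by $2^j\eta$. By Le Cam's two-point bound, the two mean squared errors of any estimator add up to at least $4^j\eta^2/4$. Hence $\Rint\ge\eta^2/8$.
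\end{proof}

\subsection{Adaptation with interaction}

The weight $w(d)=d\log(eJ)$ in Theorem \ref{thm:int:ub}, together with \eqref{scaling}, completes the proof of \eqref{main}. Proposition \ref{prop:sharp} with $w(d)=d$ shows that the factor $\log(eJ)$ there is attained. A constant weight removes one logarithm from Corollary \ref{cor:ni}.

\begin{corollary}\label{cor:int}
Under the assumptions of Corollary \ref{cor:ni} there are an interactive mechanism and an estimator such that, for all $\beta$,
\begin{equation*}
\sup_{f\in\mc F_\beta}\IE_f|\hat\theta-\theta(f)|^2\lesssim\omega_\beta^2\Big(\sqrt{N^{-1}\log N}\Big)+N^{-2}.
\end{equation*}
\end{corollary}

\begin{proof}
Put $\eta:=\sqrt{N^{-1}\log N}$ and $\psi_\beta:=\omega_\beta(\eta)+1/N$. The associated scale has $J\le4\log N$ levels. For $w\equiv J$, \eqref{assoc} gives $\omega(\eta/\sqrt J;w)\le\psi_*$, so $\omega(N^{-1/2};w)\le2\psi_*$. Apply Theorem \ref{thm:int:ub} and \eqref{reduction}.
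\end{proof}

\section{Privatised circular deconvolution}\label{sec:deconv}

Let $\mc X=\IR/\mathbb Z$ with Lebesgue measure. The raw observations have density $f=\varphi*p$, where the noise density $\varphi$ is known and $p$ is a continuous density. We estimate $\theta(f)=p(0)$. Fix $L>0$ and $0<\beta_0<\beta_1<\infty$, and let $\mc F_\beta:=\{\varphi*p:p\in\mc P_\beta\}$ for $\beta\in[\beta_0,\beta_1]$. We write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $E_D(p)$ for the uniform distance from $p$ to the trigonometric polynomials of degree less than $D$. We consider three models.
\begin{itemize}
\item[(E)] \emph{Exponential noise.} The Fourier coefficients of the noise are $\hat\varphi(k)=(1+2\pi\mathrm ik)^{-1}$. The class $\mc P_\beta$ consists of the densities with $E_D(p)\le LD^{-\beta}$ for all $D\ge1$. By the theorems of Jackson and Bernstein this is a H\"older--Zygmund ball in an equivalent norm.
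\item[(U)] \emph{Uniform noise.} Here $\varphi=a^{-1}\mathbf 1_{[0,a]}$, where $a\in(0,1)$ is badly approximable, that is, $\inf_{k\ge1}k\|ka\|>0$. An example is $a=\sqrt2-1$. The classes are those of (E). For the role of Diophantine approximation in boxcar deconvolution see \cite{JR}.
\item[(S)] \emph{Stable noise.} Here $\hat\varphi(k)=e^{-|k|^\sigma}$ with $\sigma\in[1,2]$, which includes Cauchy and Gaussian noise. The class $\mc P_\beta$ consists of the densities with $|\hat p(k)|\le Le^{-\beta|k|^\sigma}$ for all $k\ne0$.
\end{itemize}
In each model no Fourier coefficient of $\varphi$ vanishes, so $\theta$ is well defined. It is bounded, and the classes are convex and nested. In this section constants may depend on $L$, $\beta_0$, $\beta_1$, $a$ and $\sigma$.

\begin{theorem}[Price of adaptation]\label{thm:deconv}
Let $\kappa$ and $\lambda$ be given by the table
\begin{center}
\begin{tabular}{c|c|c|c}
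model&$\kappa$&$\lambda$, interactive&$\lambda$, non-interactive\\\hline
\textup{(E)}&$2$&$\log N$&$\log N$\\
\textup{(U)}&$2$&$\log N$&$\log^2N$\\
\textup{(S)}&$1$&$\log N$&$(\log N)^{1+1/\sigma}$
\end{tabular}
\end{center}
For $\alpha\in(0,1]$ and all sufficiently large $N$, with $Q$ ranging over the mechanisms of the respective type,
\begin{equation*}
\inf_Q\ \inf_T\ \sup_{\beta\in[\beta_0,\beta_1]}\ \sup_{p\in\mc P_\beta}\ \Big(\frac N\lambda\Big)^{\frac\beta{\beta+\kappa}}\,\IE_{\varphi*p}|T-p(0)|^2\asymp1 .
\end{equation*}
In particular, the left-hand side diverges if $\lambda$ is replaced by a sequence of smaller order.
\end{theorem}

\begin{remark}
Let $\beta\le\beta'$ and $\eta\le1$. The between-class modulus is the supremum of $|\theta(\tilde f)-\theta(f)|$ over $f\in\mc F_{\beta'}$ and $\tilde f\in\mc F_\beta$ with $\|\tilde f-f\|_1\le\eta$. By Lemmas \ref{lem:mod} and \ref{lem:pert}(a) it is of order $\eta^{\beta/(\beta+2)}$ in both (E) and (U). The two models thus have the same minimax rates and, up to constants, the same between-class moduli. Their non-interactive adaptive rates nevertheless differ.
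\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:deconv}]
Put $\eta:=\sqrt{\lambda/N}$ and $\psi_\beta:=\eta^{\beta/(\beta+\kappa)}$. The associated scale has $J\asymp\log N$ levels. By \eqref{reduction} we have to show that $\mc R\asymp\psi_*^2$.

\emph{Upper bounds.} Lemma \ref{lem:mod} gives $\omega_\beta(\eta)\lesssim\psi_\beta$. Corollary \ref{cor:int} therefore covers the three interactive cases, and Corollary \ref{cor:ni} covers the non-interactive case of (U). For the two remaining cases take an $N^{-1/2}$-admissible list.

In (E), the queries $g_h$ of Lemma \ref{lem:mod} with dyadic $h\le1/2$ have disjoint supports. Insert $g=\sum_h\pm g_h$ in \eqref{adm} and average over independent signs. Some pair of the list then has $\sum_h\la g_h,\delta\ra^2\le1/N$, so $|\la g_h,\tilde f-f\ra|\le\sqrt{J/N}\lesssim\eta$ for all these $h$.

In (S), put $c_k(x):=\cos(2\pi kx)$ and $D:=\lceil(\log N)^{1/\sigma}\rceil$. Sum \eqref{adm} over $g=c_1,\dots,c_D$. Some pair of the list then has $|\la c_k,\tilde f-f\ra|\le\sqrt{DJ/N}\lesssim\eta$ for all $k\le D$.

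In either case both densities of this pair lie in a class with $\psi_\beta<2^j\psi_*$. Use \eqref{mod:E} with $h\asymp\eta^{1/(\beta+2)}$, or \eqref{mod:S} with $e^{-(\beta+1)y^\sigma}=\eta$, noting that $y\le D$. We get $|\theta(\tilde f)-\theta(f)|\lesssim\psi_\beta$, so the gap is $\lesssim\psi_*$. Hence $\Omega(N^{-1/2})\lesssim\psi_*$, and Theorem \ref{thm:ni:ub} applies.

\emph{Lower bounds.} For $\beta\le\bar\beta:=(\beta_0+\beta_1)/2$, the level $j$ with $2^{j-1}\psi_*\le\psi_\beta<2^j\psi_*$ is of order $\log N$. The uniform density belongs to $\mc E_1$. Each perturbation $\Delta$ of Lemma \ref{lem:pert} with $\beta\le\bar\beta$ thus gives a pair $(1,1+\varphi*\Delta)$ with levels $(1,j)$, gap $\gtrsim\psi_*$ and direction $\varphi*\Delta/\sqrt j$.

If $\lambda=\log N$, one such pair has $\|\delta\|_1\lesssim N^{-1/2}$. Theorem \ref{thm:int:lb} and \eqref{scaling} give $\Rni\ge\Rint\gtrsim\psi_*^2$. In the non-interactive cases of (U) and (S), Lemma \ref{lem:pert}(b) supplies $M\gtrsim\lambda/\log N$ such pairs. Their directions are orthogonal and satisfy $\|\delta_m\|_2^2\lesssim\eta^2/\log N\lesssim M/N$. By Remark \ref{rem:geom} and \eqref{scaling}, $\Omega(N^{-1/2})\gtrsim\psi_*$, and Theorem \ref{thm:ni:lb} concludes.
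\end{proof}

In the last two lemmas, $\ell\ge\beta_1+1$ is a fixed integer.

\begin{lemma}[Inversion bounds]\label{lem:mod}
Let $p,\tilde p\in\mc P_\beta$, $\Delta:=\tilde p-p$ and $F:=\varphi*\Delta$. There are fixed queries $g_h\in\mc G$, supported in $(h,2h)$, such that for all $h\in(0,1/2]$ and $y\ge0$
\begin{align}
|\Delta(0)|&\lesssim h^\beta+h^{-2}|\la g_h,F\ra|&&\text{in \textup{(E)}},\label{mod:E}\\
|\Delta(0)|&\lesssim h^\beta+h^{-2}\|F\|_1&&\text{in \textup{(U)}},\label{mod:U}\\
|\Delta(0)|&\lesssim e^{-\beta y^\sigma}+e^{y^\sigma}\max_{1\le k\le y}|\la c_k,F\ra|&&\text{in \textup{(S)}},\label{mod:S}
\end{align}
an empty maximum being zero. Consequently $\omega_\beta(\eta)\lesssim\eta^{\beta/(\beta+\kappa)}$ for all $\eta\le1$.
\end{lemma}

\begin{proof}
In (E) and (U), every $p\in\mc P_\beta$ is a sum $\sum_{m\ge0}P_m$ of trigonometric polynomials with $\deg P_m\le2^m$ and $\|P_m\|_\infty\lesssim2^{-m\beta}$. Summing over $m$, we see that for a continuous linear functional $\Gamma$ on $C(\mc X)$,
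\begin{equation}\label{bias}
|\Gamma(P)|\lesssim\{1\wedge(Dh)^\ell\}\|P\|_\infty\ \text{ whenever }1\vee\deg P\le D\quad\Longrightarrow\quad|\Gamma(\Delta)|\lesssim h^\beta .
\end{equation}
Let $K$ be smooth and supported in $(1,2)$, with integral one and vanishing moments of orders $1,\dots,\ell-1$. Put $K_h:=h^{-1}K(\cdot/h)$ and $\Delta_h(x):=\int K_h(t)\Delta(x+t)\,dt$. Taylor's formula and Bernstein's inequality $\|P^{(\ell)}\|_\infty\le(2\pi D)^\ell\|P\|_\infty$ verify the hypothesis of \eqref{bias} for the smoothing error at any point. Hence $\|\Delta_h-\Delta\|_\infty\lesssim h^\beta$.

In (E) we have $\Delta=F+F'$, so $\Delta_h(0)=\la K_h-K_h',F\ra$. This gives \eqref{mod:E}, with $g_h$ a small constant multiple of $h^2(K_h-K_h')$.

In (U) we have $aF'(x)=\Delta(x)-\Delta(x-a)$, so
\begin{equation*}
|\Delta_h(x)-\Delta_h(x-a)|\lesssim h^{-2}\int_{x+h}^{x+2h}|F| .
\end{equation*}
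Let $H:=\lceil1/h\rceil$. The points $ma$ with $0\le m\le\ell H$ have mutual distances $\gtrsim h$ on the circle, so the arcs $ma+(h,2h)$ have bounded overlap. Telescoping gives
\begin{equation*}
|\Delta_h(0)-\Delta_h(ma)|\lesssim h^{-2}\|F\|_1,\qquad0\le m\le\ell H .
\end{equation*}
Let $(\pi_m)$ be the law of the sum of $\ell$ independent variables that are uniform on $\{0,\dots,H-1\}$. Put $\Gamma(P):=\sum_m\pi_mP(ma)-\int P$. This functional has norm at most $2$, vanishes on constants, and satisfies $|\Gamma(e^{2\pi\mathrm ik\cdot})|\le(2H\|ka\|)^{-\ell}$ for $k\ne0$. The points $ka$ with $|k|\le D$ have mutual distances $\gtrsim1/D$, and $\ell\ge2$. Hence $\sum_{0<|k|\le D}\|ka\|^{-\ell}\lesssim D^\ell$. As $|\hat P(k)|\le\|P\|_\infty$, \eqref{bias} applies and yields $|\sum_m\pi_m\Delta(ma)|\lesssim h^\beta$. Together with the last display and the bound on $\|\Delta_h-\Delta\|_\infty$, this proves \eqref{mod:U}.

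In (S) we have $\Delta(0)=2\sum_{k\ge1}\la c_k,\Delta\ra$. Use $\la c_k,\Delta\ra=e^{k^\sigma}\la c_k,F\ra$ for $k\le y$ and $|\la c_k,\Delta\ra|\le2Le^{-\beta k^\sigma}$ for $k>y$. Since $(k+1)^\sigma-k^\sigma\ge1$, both sums are dominated by geometric series, which proves \eqref{mod:S}.

For the last assertion take $h=\frac12\eta^{1/(\beta+2)}$, respectively $e^{-(\beta+1)y^\sigma}=\eta$.
\end{proof}

\begin{lemma}[Perturbations]\label{lem:pert}
There is a constant $c>0$ with the following properties.
\begin{itemize}
\item[\textup{(a)}] In \textup{(E)} and \textup{(U)}, for all $\eta\le1$ and $\beta\in[\beta_0,\beta_1]$ there is a function $\Delta$ with $1+\Delta\in\mc P_\beta$, $\Delta(0)=c\eta^{\beta/(\beta+2)}$ and $\|\varphi*\Delta\|_1\le\eta$.
\item[\textup{(b)}] In \textup{(U)} and \textup{(S)}, for all small $\eta$ there are $\Delta_1,\dots,\Delta_M$ such that the functions $\varphi*\Delta_m$ are orthogonal and bounded by $\eta$. For each $m$ there is $\beta\in[\beta_0,\bar\beta]$ with $1+\Delta_m\in\mc P_\beta$ and $\Delta_m(0)=c\eta^{\beta/(\beta+\kappa)}$. Here $M\gtrsim\log(1/\eta)$ in \textup{(U)} and $M\gtrsim\log^{1/\sigma}(1/\eta)$ in \textup{(S)}.
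\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $B$ be smooth and supported in $(-\frac12,\frac12)$, with $B'(0)=1$. Put $h:=\eta^{1/(\beta+2)}$ and $\Delta:=ch^\beta B'(\cdot/h)$. Then $\int\Delta=0$, and Jackson's inequality gives $E_D(\Delta)\lesssim ch^\beta\{1\wedge(Dh)^{-\ell}\}\le cD^{-\beta}$. Since $\varphi$ has bounded variation, integration by parts gives $\|\varphi*\Delta\|_1\lesssim ch^{\beta+2}$. It remains to take $c$ small.

(b) In (U), the denominators $k$ of the continued fraction convergents of $a$ satisfy $\|ka\|\le1/k$, whence $|\hat\varphi(k)|\le1/(ak^2)$. Consecutive denominators have bounded ratios because $a$ is badly approximable. So for $\gtrsim\log(1/\eta)$ of them the solution $\beta$ of $k^{-\beta-2}=\eta$ lies in $[\beta_0,\bar\beta]$. For each of these take $\Delta=ck^{-\beta}c_k$. Note that $E_D(\Delta)=0$ for $D>k$.

In (S), the solution $\beta$ of $e^{-(\beta+1)k^\sigma}=\eta$ lies in $[\beta_0,\bar\beta]$ for $\gtrsim\log^{1/\sigma}(1/\eta)$ positive integers $k$. For each of these take $\Delta=ce^{-\beta k^\sigma}c_k$.

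In both models, for small $c$, we have $1+\Delta\in\mc P_\beta$, and $\varphi*\Delta$ is a sinusoid of frequency $k$ and amplitude at most $\eta$. Distinct frequencies are orthogonal.
\end{proof}

\section{Appendix}

\begin{lemma}[Affine surrogates]\label{lem:surrogate}
Let $\Phi$ be a linear map of norm at most one from $L^1(\nu)$ into a normed space $E$, and let $A,\rho_1,\dots,\rho_J>0$. Suppose that every pair with gap at least $A$ satisfies $\|\Phi(\tilde f-f)\|\ge\rho_d$. Let $i,j$ be levels in either order, $d:=|i-j|+1$ and $r:=A2^{i\vee j}$. Then there are $c_{ij}\in\IR$ and $\phi_{ij}\in E^*$ with $\|\phi_{ij}\|\le r/\rho_d$ such that $\tau_{ij}:=c_{ij}+\phi_{ij}\circ\Phi$ satisfies
\begin{equation*}
\tau_{ij}\le\theta+r\ \text{ on }\mc E_i,\qquad\tau_{ij}\ge\theta-r\ \text{ on }\mc E_j .
\end{equation*}
If $\rho_d\ge2$, one can take $\phi_{ij}=0$.
\end{lemma}

\begin{proof}
Shrinking a pair with gap $\gamma>A$ by the factor $A/\gamma$ shows that
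\begin{equation*}
|\theta(\tilde f)-\theta(f)|\le r\max\{1,\|\Phi(\tilde f-f)\|/\rho_d\}\le r+b\|\Phi(\tilde f-f)\|
\end{equation*}
for all $f\in\mc E_i$ and $\tilde f\in\mc E_j$. Here $b:=r/\rho_d$ if $\rho_d<2$, and $b:=0$ otherwise. The points $(\Phi(\tilde f-f),\theta(\tilde f)-\theta(f)-r)$ thus form a convex set that misses the open convex cone $\{(x,y)\in E\times\IR:y>b\|x\|\}$. By the Hahn--Banach theorem some continuous linear functional is positive on the cone and non-positive on this set. The cone contains $(0,1)$, so the functional can be normalised to $(x,y)\mapsto y-\phi(x)$. Positivity on the cone gives $\|\phi\|\le b$, and non-positivity on the set reads
\begin{equation*}
\theta(\tilde f)-\phi(\Phi\tilde f)-r\le\theta(f)-\phi(\Phi f),\qquad f\in\mc E_i,\ \tilde f\in\mc E_j .
\end{equation*}
Take $\phi_{ij}:=\phi$, and let $c_{ij}$ be the infimum of the right-hand side over $\mc E_i$.
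\end{proof}

\begin{lemma}[Private divergences]\label{lem:div}
Fix a mechanism. For densities $f,\tilde f$ let $\Lambda:=d\IP_{\tilde f}/d\IP_f$ be the likelihood ratio of the transcript.
\begin{itemize}
\item[\textup{(a)}] $\IE_f\Lambda^2\le\exp(11N\|\tilde f-f\|_1^2)$.
\item[\textup{(b)}] $\mathrm{KL}(\IP_f,\IP_{\tilde f})\le11\alpha^2\sum_l\IE_f\la g_{l,Z},\tilde f-f\ra^2$.
\item[\textup{(c)}] If the mechanism is non-interactive and the seed is fixed, there is a random query $G\in\mc G$, whose law depends only on the mechanism, such that $\IE_f\Lambda^2\le\exp(11N\,\IE\la G,\tilde f-f\ra^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{factor} we have $\Lambda=\prod_l(1+\xi_l)$, where
\begin{equation*}
\xi_l:=\sinh(\alpha)\,\frac{\la g_{l,Z},\tilde f-f\ra}{\la q_l(Z\mid\cdot),f\ra}.
\end{equation*}
Since $q_l\ge e^{-\alpha}$ and $e^{2\alpha}\sinh^2\alpha\le11\alpha^2$, both $\xi_l^2$ and $\xi_l^2/(1+\xi_l)$ are at most $11\alpha^2\la g_{l,Z},\tilde f-f\ra^2$. For a set $B$ of data holders, $\prod_{l\in B}(1+\xi_l)$ is the likelihood ratio obtained when only the members of $B$ switch to $\tilde f$. It thus has mean one under $\IP_f$. By inclusion--exclusion, $\IE_f\prod_{l\in B}\xi_l=0$ for every non-empty $B$.

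For (a), put $t:=11\alpha^2\|\tilde f-f\|_1^2$. Then $\IE_f\Lambda^2\le\IE_f\prod_l(1+t+2\xi_l)=(1+t)^n$.

For (b), use $-\log(1+\xi)\le-\xi+\xi^2/(1+\xi)$ and $\IE_f\xi_l=0$.

For (c), independence gives $\IE_f\Lambda^2=\prod_l(1+\IE_f\xi_l^2)$. The function $g_{l,z}$ depends only on the $l$-th message, and
\begin{equation*}
\IE_f\xi_l^2\le e^\alpha\sinh^2(\alpha)\int\la g_{l,z},\tilde f-f\ra^2\,Q_l(dz\mid x_0).
\end{equation*}
Let $G:=g_{l,z}$, with $l$ uniform on $\{1,\dots,n\}$ and $z\sim Q_l(\cdot\mid x_0)$.
\end{proof}

\begin{lemma}[Constrained risk inequality, after \cite{BL}]\label{lem:twopoint}
If a pair satisfies $\IE_f\Lambda^2\le e^d$, then the mean squared error $R$ of any estimator $T$ obeys $\gamma^2\le5\{4^{-i}R(f)+4^{-j}R(\tilde f)\}$.
\end{lemma}

\begin{proof}
By the triangle and Cauchy--Schwarz inequalities,
\begin{equation*}
2^j\gamma\le\IE_{\tilde f}|T-\theta(\tilde f)|+\IE_f\big(\Lambda|T-\theta(f)|\big)\le R(\tilde f)^{1/2}+e^{d/2}R(f)^{1/2}.
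\end{equation*}
Now use $e^{d/2}\le2\cdot2^{j-i}$ and $(x+2y)^2\le5(x^2+y^2)$.
\end{proof}

\end{document}
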